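# THE REMAINDER IN THE MARGINAL VALUE FORMULA FOR BI-CONVEX MODELS WITH SHARP SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that a bi-convex model has a sharp optimal solution at $\theta^*$. Along every segment centred at $\theta^*$ in the region of stability $Z(\theta^*)$, the negative part of the symmetrized remainder in the marginal value formula is then square integrable with respect to $dr/r$. This is best possible: every function whose gradient has a square-Dini modulus of continuity is, locally, the optimal value of a model with sharp solutions that meets all hypotheses of the formula. When $Z(\theta^*)$ is a neighbourhood of $\theta^*$ and the solutions are uniformly sharp, we characterize the possible optimal values locally, explicitly so in the concave case. With $p$ parameters, $p+1$ variables produce all of them.

## 1. INTRODUCTION

We study the *bi-convex model*

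$$(\mathrm P,\theta)\qquad \operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^k(x,\theta)\le 0,\quad k\in P=\{1,\dots,m\}.$$

Each $f^i:R^n\times R^p\to R$ is convex in $x$ and convex in $\theta$, and hence locally Lipschitz. As in [14], $F(\theta)$ is the feasible set, $\tilde F(\theta)$ the set of optimal solutions and $\tilde f(\theta)$ the optimal value. We fix an input $\theta^*$ with $\tilde F(\theta^*)$ nonempty and bounded.

Let $P^=(\theta)$ index the constraints that vanish on all of $F(\theta)$, let $F^=(\theta)$ be their common zero set, and put $P^<(\theta)=P\setminus P^=(\theta)$. We work in the region of stability

$$Z(\theta^*)=\{\theta: F^=(\theta)=F^=(\theta^*),\ f^k(x,\theta)\le0\ \ \forall x\in F^=(\theta^*),\ k\in P^<(\theta)\setminus P^<(\theta^*)\}.$$

Under Slater's condition it is a neighbourhood of $\theta^*$.

Let $L_*^<=f^0+\sum_{k\in P^<(\theta^*)}u_kf^k$. Zlobec [14, Theorem 2.2] proved the marginal value formula on $Z(\theta^*)$ under the following hypotheses.

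**(H)** The saddle point at $\theta^*$ is unique. The multipliers are unique nearby and have finite slopes at $\theta^*$ (Property $Z(\theta^*)$). The functions in $L_*^<$ are differentiable in $\theta$, with derivatives continuous in $x$.

Along a ray in $Z(\theta^*)$ with unit direction $l$, the formula says that the *remainder*

$$\varepsilon(r,l)=\frac{\tilde f(\theta^*+rl)-\tilde f(\theta^*)}{r}-\big([L_*^<(\tilde x(\theta^*),\tilde u(\theta^*);\theta)]'_{\theta=\theta^*},\,l\big)$$

tends to zero with $r$. We ask how far this conclusion can be strengthened.

No rate follows from (H) alone. For differentiable convex $v$, the objective $|x|+v(\theta)$ gives arbitrarily slow positive remainders. For strictly convex $\varphi$, the objective $\varphi(x)-x\theta$ gives arbitrarily slow negative ones. In the second example, however, the solution moves much faster than the input. The following conditions exclude this (for the first, see [8]).

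1.1. **Definition.** *A solution $x^*\in\tilde F(\theta)$ is* sharp *if, for some $c\in(0,1]$,*

$$f^0(x,\theta)\ge\tilde f(\theta)+c\|x-x^*\|\quad\text{for all }x\in F(\theta).$$

*Solutions are* uniformly sharp *if this holds with one $c$ for all $\theta$ near $\theta^*$. A solution $x^*\in\tilde F(\theta^*)$ is* calm *if $\operatorname{dist}(x^*,\tilde F(\theta))=O(\|\theta-\theta^*\|)$ as $\theta\to\theta^*$ in $Z(\theta^*)$.* ∎

We measure the negative part of the symmetrized remainder by

$$\beta(r)=\frac{[\,2\tilde f(\theta^*)-\tilde f(\theta^*+rl)-\tilde f(\theta^*-rl)\,]_+}{2r}.$$

Under (H) this equals $\frac12[-\varepsilon(r,l)-\varepsilon(r,-l)]_+$, but it is defined without (H).

Earlier work on the formula, such as [4], [5] and [14], concerns the limit itself, while the rates in [1] use additional smoothness of the data. The results closest to ours concern Tartar's question [13] of which functions are *traces* $t\mapsto f(t,t)$ of separately convex functions on $R^2$; see also [2]. Kurka and Pokorný [6] showed that a concave function is a trace exactly when its Dini integral $\int_0\beta(r)\,dr/r$ is locally bounded as a function of the centre. An optimal value is a trace whenever the solution depends affinely on a scalar input.

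For sharp solutions in general, the correct integral turns out to be

$$\int_0\beta(r)^2\,\frac{dr}{r}.\tag{1.1}$$

This is a one-sided form of the Marcinkiewicz integral, which is finite at almost every point for any Lipschitz function [12, Chapter VIII]. In Section 2 we prove that it is finite whenever the solution at $\theta^*$ is sharp, and that a slightly weaker bound holds for calm solutions. Section 3 characterizes the optimal values of models with uniformly sharp solutions. Section 4 shows that the bound cannot be improved, even under (H).

## 2. A BOUND ON THE REMAINDER

We first remove the constraints by a standard exact penalty.

2.1. **Lemma.** *There are a compact convex set $X\subset R^n$, a bi-convex function $g$ and a ball $B$ about $\theta^*$ such that, for $\theta\in B\cap Z(\theta^*)$, the minimum of $g(\cdot,\theta)$ on $X$ is $\tilde f(\theta)$ and is attained exactly on $\tilde F(\theta)$. If $x^*\in\tilde F(\theta)$ is sharp with constant $c$, then*

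$$g(x,\theta)\ge g(x^*,\theta)+c\|x-x^*\|,\qquad x\in X.\tag{2.1}$$

Proof. Averaging feasible points gives $\hat x\in F(\theta^*)$ and $\sigma>0$ with $f^k(\hat x,\theta)\le-\sigma$ for $k\in P^<(\theta^*)$ and $\theta$ near $\theta^*$.

The set $F^=(\theta^*)$ equals $\{x:f^k(x,\theta^*)\le0,\ k\in P^=(\theta^*)\}$. Indeed, if one of these inequalities were strict at a point $x$ of the latter set, a short step from $\hat x$ towards $x$ would contradict the definition of $P^=(\theta^*)$. So $F^=(\theta^*)$ is closed and convex. For $\theta\in Z(\theta^*)$,

$$F(\theta)=\{x\in F^=(\theta^*):\pi(x,\theta)=0\},\qquad \pi=\max\{0,\ f^k:k\in P^<(\theta^*)\}.$$

Let $X$ be the intersection of $F^=(\theta^*)$ with a closed ball containing $\hat x$ and $\tilde F(\theta^*)$ in its interior. For $x\in X$, the point $x'=x+\frac{\pi}{\pi+\sigma}(\hat x-x)$ is feasible, and $\|x-x'\|\le\pi\operatorname{diam}X/\sigma$. Hence, for large $C$, the function $g=f^0+C\pi$ satisfies

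$$g(x,\theta)\ge f^0(x',\theta)+\|x-x'\|.$$

Its minimizers on $X$ are therefore feasible. By compactness they stay in the interior of the ball for $\theta$ near $\theta^*$, so by convexity they form $\tilde F(\theta)$. The last inequality also gives (2.1). ∎

Take $B$ of radius at most 1. Let $K\geq 1$ be a Lipschitz constant of all $g(x,\cdot)$, $x\in X$, on a neighbourhood of $\bar B$. Let $d=\dim X$, and let $dx$ be $d$-dimensional Lebesgue measure, normalized so that $X$ has measure one. For $\theta\in B$ and $\lambda>0$ put

$$v(\theta)=\min_{X}g(\cdot,\theta),\qquad \Lambda(\theta,\lambda)=\log\Big(\lambda^d\int_X e^{-\lambda[g(x,\theta)-v(\theta)]}\,dx\Big).$$

2.2. **Lemma.** (i) *$\Lambda$ is nondecreasing and concave in $\lambda$.*

(ii) *$\Lambda(\theta,\lambda)-\lambda v(\theta)-\frac12K^2\lambda^2\|\theta\|^2$ is concave in $\theta$.*

(iii) *$\Lambda\ge-\lambda\operatorname{osc}g$, the oscillation being taken over $X\times B$. If (2.1) holds at $\theta$, then $\Lambda(\theta,\lambda)\le C_X+n\log(1/c)$, where $C_X$ depends only on $X$.*

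Proof. Let $x^*$ minimize $g(\cdot,\theta)$ on $X$. Substituting $x=x^*+z/\lambda$ gives

$$e^{\Lambda}=\int_{\lambda(X-x^*)}\exp\big(-\lambda[g(x^*+z/\lambda,\theta)-g(x^*,\theta)]\big)\,dz .$$

By convexity, both the domain and the integrand increase with $\lambda$. The integrand, extended by zero, is log-concave in $(z,\lambda)$. Marginals of log-concave functions are log-concave [9], so $\Lambda$ is concave in $\lambda$. (This fact appears in [3].) Under (2.1) the integrand is at most $e^{-c\|z\|}$, which gives the upper bound in (iii).

For the lower bound we only need, and only assert, the value $\lambda=1$, where it is immediate from the definition. By (i) it then holds for every $\lambda\ge1$. Thus the first claim of (iii) is to be read for $\lambda\ge1$, where in fact $\Lambda\ge-\operatorname{osc}g$.

For (ii), suppose first that $g$ is smooth in $\theta$. Along a line with unit direction,

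$$\Big(\log\int_Xe^{-\lambda g}dx\Big)''=-\lambda\,\mathrm E(g'')+\lambda^2\operatorname{Var}(g')\le K^2\lambda^2,$$

where mean and variance refer to the density proportional to $e^{-\lambda g}$. The general case follows by mollifying $g$ in $\theta$. ∎

The next theorem needs none of the hypotheses (H).

2.3. **Theorem.** *Let $l$ be a unit vector with $\theta^*+tl\in B\cap Z(\theta^*)$ for $|t|\le\rho$, and let $x^*\in\tilde F(\theta^*)$. There is a constant $C$, depending only on $X$, $B$, $g$ and $K$, with the following properties.*

(a) *If $x^*$ is sharp with constant $c$, then*

$$\int_0^\rho\beta(r)^2\,\frac{dr}r\le C+8nK^2\log\frac1c .$$

(b) *In general, put $\psi(r)=\max_\pm\operatorname{dist}(x^*,\tilde F(\theta^*\pm rl))/r$. Then, for every $c\in(0,1]$,*

$$\int_0^\rho[\beta(r)-c\,\psi(r)]_+^2\,\frac{dr}r\le C+8nK^2\log\frac1c .$$

Proof. (a) Put

$$D(r)=v(\theta^*)-\tfrac12\sum_\pm v(\theta^*\pm rl),\qquad J(r,\lambda)=\tfrac12\sum_\pm\Lambda(\theta^*\pm rl,\lambda).$$

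Then $D$ is $K$-Lipschitz and $\beta=D_+/r$. By Lemma 2.2(ii), the function $J(r,\lambda)+\lambda D(r)-\frac12K^2\lambda^2r^2$ is even and concave in $r$. It is therefore nonincreasing on $[0,\rho]$.

Let $\lambda(r)$ be continuous and nonincreasing, with $\lambda(\rho)=1$. Take a partition $0=r_0<\dots<r_N=\rho$ and write $\lambda_i=\lambda(r_i)$. The preceding observation and Lemma 2.2(i) give

$$J(r_i,\lambda_i)-J(r_{i+1},\lambda_{i+1})\ge\lambda_i[D(r_{i+1})-D(r_i)]-\tfrac12K^2\lambda_i^2(r_{i+1}^2-r_i^2).$$

Sum over $i$, refine the partition and apply Lemma 2.2(iii):

$$\int_0^\rho\lambda\,dD-K^2\int_0^\rho r\lambda^2\,dr\le C_X+n\log\frac1c+\operatorname{osc}g.\tag{2.2}$$

Fix $\delta\in(0,\rho)$, let $I=\int_\delta^\rho D_+^2r^{-3}dr$, and choose

$$\lambda=1+\mu,\qquad \mu(r)=\frac1{4K^2}\int_{\max(r,\delta)}^\rho D_+(s)s^{-3}\,ds .$$

Integration by parts gives $\int\lambda\,dD=D(\rho)+I/(4K^2)$. It also gives $\int r\mu^2=-\int r^2\mu\mu'$, so the Cauchy–Schwarz inequality yields

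$$\int_0^\rho r\mu^2\,dr\le\int_0^\rho r^3\mu'^2\,dr=\frac I{16K^4}.$$

Since $\lambda^2\le2+2\mu^2$, the left side of (2.2) is at least $I/(8K^2)-K-K^2$. Now let $\delta\to0$.

(b) Apply the same argument to $g+c\|x-x^*\|$. This function satisfies (2.1) at $\theta^*$ and has the same $K$. Its oscillation is at most $\operatorname{osc}g+\operatorname{diam}X$. Its minimum equals $v(\theta^*)$ at $\theta^*$, and exceeds $v(\theta^*\pm rl)$ by at most $cr\psi(r)$ at $\theta^*\pm rl$. So its function $D$ is at least $D(r)-cr\psi(r)$. ∎

2.4. **Corollary.** *In the setting of Theorem 2.3:*

(i) *If $x^*$ is calm and $0<\alpha<\frac12$, then $\liminf_{r\to0}\beta(r)\log^\alpha(1/r)=0$.*

(ii) *If $\operatorname{dist}(x^*,\tilde F(\theta^*\pm rl))=O(r^a)$ with $0\le a\le1$, then $\liminf_{r\to0}\beta(r)^2\le8nK^2(1-a)$.*

Proof. We use (b), restricted to $r\ge e^{-T}$, and let $T\to\infty$.

If (i) fails, take $c=c_0T^{-\alpha}$ with $c_0$ small. The left side is then at least a positive multiple of $T^{1-2\alpha}$, while the right side is $O(\log T)$.

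For (ii), let $0<b<\liminf\beta$ and take $c=c_0e^{-(1-a)T}$ with $c_0$ small. Then $b^2T\le8nK^2(1-a)T+O(1)$. ∎

## 3. OPTIMAL VALUES OF MODELS WITH SHARP SOLUTIONS

The properties of $\Lambda$ turn out to characterize these optimal values.

3.1. **Definition.** *Let $\Omega\subset R^p$ be open and convex. A function $v:\Omega\to R$ is* admissible with constant $A$ *if there is $w:\Omega\times[0,\infty)\to R$ such that*

(i) *$w(\cdot,0)=v$, and $w$ is $A$-Lipschitz in each of its two arguments;*

(ii) *$w(\theta,s)$ is convex in $s$;*

(iii) *$w(\theta,s)+A\|\theta\|^2/s$ is convex in $\theta$ for every $s>0$.* ∎

It is enough to construct a bounded $w$ for $0\le s\le1$. Indeed, if $b>\sup|w|$, use $\max\{w,2bs-b\}$ for $s\le1$ and $2bs-b$ for $s\ge1$. The constant becomes $\max\{A,2b\}$.

From now on $x=(\eta,h)\in R^p\times R$, and $\xi=[v(\theta)-h]_+$.

3.2. **Lemma.** *Let $0<\kappa\le1$, and let $v$ be admissible on $\Omega$ with constant $A\le\kappa^2/16$. There is a Lipschitz function $Q(\eta,h,\theta)$ on $R^{p+1}\times\Omega$, convex in $(\eta,h)$ and in $\theta$, such that*

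$$Q\ge\max\{\tfrac34\xi,\ 2\kappa\|\eta-\theta\|\},\qquad |Q-\xi|\le\kappa(\xi+2\|\eta-\theta\|).\tag{3.1}$$

Proof. Put $\bar w(\theta,s)=\int_1^2w(\theta,\tau s)\,d\tau$. This function retains the properties of $w$, with Lipschitz constant $2A$ in $s$. In addition,

$$\bar w_s(\theta,s)=[2w(\theta,2s)-w(\theta,s)-\bar w(\theta,s)]/s$$

is $(4A/s)$-Lipschitz in $\theta$.

Let $S(h,\theta)$ be the least $s\ge0$ with $\bar w(\theta,s)-s\le h$. It is convex in $h$. The slopes of $s-\bar w(\theta,s)$ lie in $[1-2A,1+2A]$. Hence $S$ is $2$-Lipschitz in $h$ and $2A$-Lipschitz in $\theta$, and

$$\xi/(1+2A)\le S\le\xi/(1-2A).$$

For $y\in R^p$ and $S\ge0$ let

$$H(y,S)=\max_{\|q\|\le1}\{2(q,y)+(1-\|q\|^2)S\}=\begin{cases}S+\|y\|^2/S,&\|y\|<S,\\ 2\|y\|,&\|y\|\ge S,\end{cases}$$

and define

$$Q=H\big(\kappa(\eta-\theta),\,S(h,\theta)\big).$$

The function $H$ is Lipschitz, convex and nondecreasing in $S$. So $Q$ is Lipschitz, and convex in $(\eta,h)$. The bounds $\max\{S,2\|y\|\}\le H\le S+2\|y\|$ give (3.1).

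It remains to prove convexity in $\theta$. A continuous function on an interval is convex if at every point it is touched from below, locally, by a convex function. Fix $(\eta,h)$ and a line $\theta_t=\theta_0+tl$ with $\|l\|=1$. Write $y(t)=\kappa(\eta-\theta_t)$, $S(t)=S(h,\theta_t)$ and $S_0=S(0)$.

If $\|y(0)\|\ge S_0$, then $2\|y(t)\|$ is the required minorant. Suppose that $\|y(0)\|<S_0$, and put $a=\bar w_s(\theta_0,S_0)$. For some $q$ with $|q|\le A$ and all small $t$,

$$\begin{aligned}S(t)-S_0&=\bar w(\theta_t,S(t))-\bar w(\theta_0,S_0)\\&\ge\bar w(\theta_t,S_0)-\bar w(\theta_0,S_0)+\bar w_s(\theta_t,S_0)(S(t)-S_0)\\&\ge qt-At^2/S_0+a(S(t)-S_0)-8A^2t^2/S_0 .\end{aligned}$$

Since $|a|\le2A\le\frac18$, it follows that

$$S(t)\ge\sigma(t):=S_0+bt-2At^2/S_0,\qquad |b|\le2A .$$

Thus $\varphi=\sigma+\|y\|^2/\sigma$ touches $Q$ from below near $t=0$. Finally,

$$\varphi''(0)=\frac2{S_0}\Big\|\kappa l+\frac{b\,y(0)}{S_0}\Big\|^2-\Big(1-\frac{\|y(0)\|^2}{S_0^2}\Big)\frac{4A}{S_0}\ge\frac{2(\kappa-2A)^2-4A}{S_0}>0 .\qquad∎$$

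For an arbitrary admissible $v$, apply the lemma to $\tau v$ with $\kappa=1$ and $\tau\in(0,1]$ small. Then $G=(2/\tau)Q(\eta,\tau h,\theta)$ is Lipschitz and bi-convex, and

$$\xi+\|\eta-\theta\|\le G\le C(\xi+\|\eta-\theta\|).\tag{3.2}$$

3.3. **Theorem.** *For a function $v$ defined near $\theta^*\in R^p$, the following are equivalent.*

(a) *Near $\theta^*$, $v$ is the optimal value of a bi-convex model, with any number of variables and constraints, whose solutions are uniformly sharp and for which $Z(\theta^*)$ is a neighbourhood of $\theta^*$.*

(b) *$v$ is admissible on some ball about $\theta^*$.*

(c) *Near $\theta^*$, $v$ is the optimal value of an unconstrained bi-convex model in $p+1$ variables, with the uniformly sharp solution $(\theta,v(\theta))$.*

Proof. (a) ⇒ (b). On a small ball, Lemma 2.2 shows that $\Lambda$ is bounded for $\lambda\ge1$. Its definition shows that it is also bounded for $\frac12\le\lambda\le1$. Put $w(\theta,0)=v(\theta)$ and

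$$w(\theta,s)=v(\theta)-s\Lambda(\theta,1/s)=d\,s\log s-s\log\int_Xe^{-g(x,\theta)/s}\,dx,\qquad0<s\le2 .$$

By Lemma 2.2(i), $w$ is convex in $s$. As $|w-v|\le Cs$, it is uniformly Lipschitz in $s\in[0,1]$. The second expression shows that $w$ is $K$-Lipschitz in $\theta$. By Lemma 2.2(ii), $w+K^2\|\theta\|^2/(2s)$ is convex in $\theta$.

(b) ⇒ (c). Let the ball have radius $4\rho$, and put $f=h+2G$. By (3.2),

$$f\ge v(\theta)+|h-v(\theta)|+2\|\eta-\theta\|,$$

with equality at $(\eta,h)=(\theta,v(\theta))$.

To extend $f$ to all inputs, let $K'$ be its Lipschitz constant in $\theta$. The bi-convex function

$$f_1=f(x,\theta^*)+2K'\|\theta-\theta^*\|-3K'\rho$$

is at most $f$ for $\|\theta-\theta^*\|\le\rho$, and at least $f$ for $3\rho\le\|\theta-\theta^*\|<4\rho$. Take $f^0=\max\{f,f_1\}$ over the ball and $f^0=f_1$ outside it.

(c) ⇒ (a) is immediate. ∎

We next give an explicit criterion. For differentiable $v$, let

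$$E(t,r)=\sup_{\|y-t\|\le r}|v(y)-v(t)-(\nabla v(t),y-t)| .$$

3.4. **Lemma.** *Let $v:R^p\to[-1,1]$ be differentiable and $1$-Lipschitz, with $\int_0^1E(t,r)^2r^{-3}dr\le1$ for all $t$. Then $v$ is admissible on $R^p$ with constant $200$.*

Proof. The proof has three parts. We approximate $v$ from below at each scale, bound the accumulated error, and combine the approximations.

*Approximation.* For $k\ge3$ put $s_k=2^{-k}$, and let $v_k$ be the proximal hull [11]

$$v_k(\theta)=\inf_\nu\int\big[v(y)+\|y-\theta\|^2/s_k\big]\,d\nu(y).$$

Here $\nu$ runs over the finitely supported probability measures with mean $\theta$. The function $v_k+\|\cdot\|^2/s_k$ is the convex envelope of $v+\|\cdot\|^2/s_k$. Put $d_k=(v-v_k)/s_k$, so that $0\le d_k\le\frac14$. Also put

$$e_k(t)=\frac1{s_k}\sup_{r\ge0}\Big[E(t,r)-\frac{r^2}{2s_k}\Big].$$

We claim that, for all $t$ and $t'$,

$$d_k(t')-\|t'-t\|^2/s_k^2\le2e_k(t),\qquad\sum_{k\ge3}e_k(t)\le43.\tag{3.3}$$

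The first left side, multiplied by $s_k$, is the supremum over $\nu$ with mean $t'$ of

$$v(t')-\int v\,d\nu-\frac1{s_k}\int\|y-t\|^2d\nu .$$

Subtracting the tangent of $v$ at $t$ bounds the first two terms by $E(t,\|t'-t\|)+\int E(t,\|y-t\|)\,d\nu$. Since $\|t'-t\|^2\le\int\|y-t\|^2d\nu$, the first inequality follows.

For the second, $E\le2r$ shows that only $r\le4s_k\le\frac12$ matter in $e_k$. Write $E_i=E(t,2^{-i})$. The range $2^{-i-1}<r\le2^{-i}$ contributes at most $2^kE_i$ to $e_k$, and contributes nothing unless $2^k<8\cdot4^iE_i$. Hence

$$\sum_ke_k(t)\le16\sum_{i\ge1}4^iE_i^2\le16\cdot\tfrac83\int_0^1E(t,r)^2r^{-3}dr\le43 .$$

*Accumulated error.* Define

$$a_k(\theta)=\sup\sum_{j=k}^N\Big[d_j(t_j)-\frac{\|t_j-t_{j-1}\|^2}{s_j^2}\Big],$$

the supremum being over $N\ge k$ and $t_k,\dots,t_N\in R^p$, with $t_{k-1}=\theta$. We have

$$\frac{\|t_j-t_N\|}{s_j}\le\sum_{i=j+1}^N2^{j-i}\,\frac{\|t_i-t_{i-1}\|}{s_i}.$$

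Young's convolution inequality therefore gives

$$\sum_j\|t_j-t_N\|^2/s_j^2\le\sum_j\|t_j-t_{j-1}\|^2/s_j^2 .$$

By (3.3) with $t=t_N$, we get $0\le a_k\le86$. Moreover, $a_k+\|\cdot\|^2/s_k^2$ is a supremum of affine functions, and so is convex. The choice $t_k=\theta$ shows that $a_k\ge d_k+a_{k+1}$.

*Combination.* For $0\le s\le1$ put

$$w(\theta,s)=\sup_{k\ge3}\,[v_k(\theta)+s\,a_k(\theta)] .$$

This function is convex, nondecreasing and $86$-Lipschitz in $s$, and $w(\cdot,0)=v$.

If $s\ge s_k$, the $k$-th term exceeds the next by at least $(s-s_k)d_k\ge0$. So for $s>0$ only the terms with $s_k\ge s/8$ are needed. For these, $1/s_k+s/s_k^2\le72/s$. Thus $w+72\|\theta\|^2/s$ is convex in $\theta$.

In particular, at each $\theta$ there is $q$ with

$$w(y,s)\ge w(\theta,s)+(q,y-\theta)-72\|y-\theta\|^2/s\quad\text{for all }y.$$

If $q\ne0$, take $y=\theta+sq/\|q\|$ and use $v\le w\le v+86s$ to get $\|q\|\le159$. So $w$ is $159$-Lipschitz in $\theta$. The remark after Definition 3.1, with $b=88$, completes the proof. ∎

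3.5. **Theorem.** *Let $v$ be Lipschitz near $\theta^*$. The conditions of Theorem 3.3 hold if, for some $\rho>0$, $v$ is differentiable for $\|\theta-\theta^*\|\le\rho$ and*

$$\sup_{\|\theta-\theta^*\|\le\rho}\ \int_0^\rho\Big(\frac{E(\theta,r)}r\Big)^2\,\frac{dr}r<\infty.\tag{3.4}$$

*If $v$ is concave, this sufficient condition is also necessary.*

Proof. Multiply $v$ by a smooth cut-off $0\le\chi\le1$ that has small support and equals 1 near $\theta^*$. For small $r$, the remainder of $\chi v$ at $\theta$ is at most $\chi(\theta)E(\theta,r)+Cr^2$. So Lemma 3.4 applies to a small multiple of $\chi v$.

Conversely, let $v$ be concave and satisfy (a). The proof of Theorem 2.3(a) applies with the same $g$, $X$ and $c$ at every centre $\theta$ near $\theta^*$. Let $l_1,\dots,l_p$ be the coordinate vectors, and put

$$D_i(\theta,r)=v(\theta)-\tfrac12\sum_\pm v(\theta\pm rl_i)\ge0 .$$

The integrals $\int_0D_i^2r^{-3}dr$ are then uniformly bounded.

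Let $q$ be a supergradient of $v$ at $\theta$. The function $v(\theta)+(q,y-\theta)-v(y)$ is convex and nonnegative, and is at most $2D_i(\theta,s)$ at $y=\theta\pm sl_i$. The ball of radius $r$ about $\theta$ lies in the convex hull of the points $\theta\pm\sqrt p\,r\,l_i$. On this ball the function is therefore at most $2\max_iD_i(\theta,\sqrt p\,r)$.

Each $D_i$ is nondecreasing in $r$, so finiteness of its integral forces $D_i=o(r)$. Hence $v$ is differentiable at $\theta$, and (3.4) follows. ∎

## 4. THE BOUND CANNOT BE IMPROVED

The models of Section 3 are not differentiable in $\theta$. We now arrange all of (H).

4.1. **Theorem.** *Let $\omega$ be nondecreasing with $\int_0^1\omega(r)^2\,dr/r<\infty$. Let $v\in C^1(R^p)$ have compact support and satisfy $\|\nabla v(y)-\nabla v(t)\|\le\omega(\|y-t\|)$. Then there is a bi-convex function $\Phi$ such that the model*

$$\operatorname*{Min}_{(\eta,h)}\ \Phi(\eta,h,\theta)+\sum_{i=1}^p(\eta_i-\theta_i)\quad\text{s.t.}\quad\theta_i-\eta_i\le0,\quad i=1,\dots,p,\tag{4.1}$$

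*has optimal value $v$ and the uniformly sharp solution $(\theta,v(\theta))$. Its multipliers are all equal to $1$. Slater's condition and* (H) *hold at every input.*

Proof. As $E(t,r)\le r\omega(r)$, Lemma 3.4 shows that $v$ is admissible on $R^p$. Take $G$ from (3.2), and put

$$T=v(\theta)+|h-v(\eta)|=v(\theta)+h-v(\eta)+2[v(\eta)-h]_+ .$$

We construct a bi-convex $\Phi$, smooth where $G>0$, such that

$$\Phi\ge T\ \text{ everywhere},\qquad\Phi=T+o(G)\ \text{ as }G\to0.\tag{4.2}$$

*Approximations to $T$.* Let $v^\delta$ be a mollification of $v$ at scale $\delta$. The difference $v-v^\delta$ tends to zero uniformly, is $\omega(\delta)$-Lipschitz, and has remainder at most $2r\min\{\omega(r),\omega(\delta)\}$. By dominated convergence and Lemma 3.4, it is admissible with a constant tending to zero.

Given $\kappa\in(0,1]$, choose $\delta$ so that Lemma 3.2 applies to $v-v^\delta$, and let $Q$ be the resulting function. Put

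$$\Psi=v^\delta(\theta)+h-v^\delta(\eta)+2Q\big(\eta,\,h-v^\delta(\eta),\,\theta\big)+C_\kappa\|\eta-\theta\|^2 .$$

The Hessian of $v^\delta$ is bounded, and $Q(\cdot,\theta)$ is a supremum of affine functions with bounded slopes. Hence $\Psi$ is bi-convex for large $C_\kappa$.

The function $v-v^\delta$ is $\kappa$-Lipschitz, and $v^\delta$ has no larger Lipschitz constant than $v$. So (3.1) and (3.2) give

$$-C\kappa G\le\Psi-T\le C\kappa G+C_\kappa G^2,$$

with $C$ independent of $\kappa$.

For $j\ge1$ choose $\kappa$ with $C\kappa\le2^{-j-3}$, and let $\Phi_j=\Psi+2^{-j}G$. For some $\rho_j>0$,

$$\Phi_j\ge T+\tfrac78\,2^{-j}G\ \text{ everywhere},\qquad\Phi_j\le T+\tfrac54\,2^{-j}G\ \text{ if }G\le\rho_j.\tag{4.3}$$

*Gluing.* We use regularized maxima, a device going back to Richberg [7]. Choose $0<r_j\le\min\{\rho_j,\rho_{j+1}\}$ with $r_{j+1}\le r_j/100$, and put $\delta_j=2^{-j-3}r_j$.

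Each $\Phi_j$ is the sum of a Lipschitz function and a quadratic. Mollification therefore gives a smooth bi-convex $H_j$ with $|H_j-(\Phi_j-\delta_j)|\le\delta_{j+1}$. By (4.3),

$$\begin{aligned}H_j-H_{j+1}&\ge\delta_j-\delta_{j+1}>\delta_j/2&&\text{where }G=r_j,\\ H_{j+1}-H_j&\ge\delta_j-23\delta_{j+1}>\delta_j/2&&\text{where }G=r_{j+1}.\end{aligned}$$

Let $\chi_j$ be a smooth convex function equal to $|t|$ for $|t|\ge\delta_j/4$. Then $M_j(a,b)=\frac12(a+b+\chi_j(a-b))$ is convex and nondecreasing in both arguments, and

$$\max\{a,b\}\le M_j(a,b)\le\max\{a+\delta_j/4,\,b\}.$$

Define

$$\Phi=\begin{cases}H_1,&G\ge r_1,\\ M_j(H_j,H_{j+1}),&r_{j+1}\le G\le r_j,\\ T,&G=0.\end{cases}$$

Near the set $G=r_j$ we have $\Phi=H_j$. So $\Phi$ is smooth and locally bi-convex where $G>0$. By (4.3), $H_j\ge T$ where $G\ge r_j$, and hence $\Phi\ge T$. On the $j$-th shell,

$$\Phi\le\max\{\Phi_j,\Phi_{j+1}\}\le T+2^{1-j}G .$$

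This proves (4.2).

Replacing $\Phi$ by $H_j$ on $\{G\le r_j\}$ gives a function that is locally bi-convex everywhere, and so bi-convex. These functions converge uniformly to $\Phi$. Thus $\Phi$ is bi-convex.

*Properties of the model.* At feasible points the objective of (4.1) is at least

$$v(\theta)+|h-v(\eta)|+\|\eta-\theta\|,$$

with equality at $(\theta,v(\theta))$. Since $v$ is Lipschitz, this solution is uniformly sharp. Slater's condition clearly holds.

The Lagrangian is $\Phi+\sum_i(1-u_i)(\eta_i-\theta_i)$. By (4.2), $u=(1,\dots,1)$ is a multiplier. It is the only one, because $\Phi(\eta,v(\eta),\theta)=v(\theta)+o(\|\eta-\theta\|)$. Constant multipliers have Property $Z(\theta^*)$.

Where $G=0$, (4.2) and the Lipschitz continuity of $G$ show that $\Phi$ has the $\theta$-gradient $\nabla v(\theta)$. So $\Phi$ is differentiable in $\theta$ everywhere. Pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of their gradients [10, Theorem 25.7]. Hence this gradient is continuous in $x$. ∎

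4.2. Example. Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Consider

$$v(\theta)=-\int_0^{|\theta|}\omega(s)\,ds$$

around $\theta^*=0\in R$. Its derivative has modulus of continuity $2\omega$, and $\omega(r)/2\le\beta(r)\le\omega(r)$.

If $\int_0^1\omega^2\,dr/r<\infty$, Theorem 4.1 applies after a cut-off. It gives a model with two variables and one linear constraint that satisfies (H), has uniformly sharp solutions, and has the remainder $\varepsilon(r,\pm1)=-\beta(r)$ for small $r$.

If the integral diverges, Theorem 2.3 shows that no bi-convex model with a sharp solution at $0$, and with $Z(0)$ a neighbourhood of $0$, has this optimal value.

In particular, let $\omega(r)=\log^{-\alpha}(1/r)$ near zero, with $\alpha>0$. A sharp solution is possible exactly when $\alpha>\frac12$. For $\alpha<\frac12$, Corollary 2.4 excludes even a calm solution.

Conclusion. Let $\omega$ be a concave modulus, and consider bi-convex models for which $Z(\theta^*)$ is a neighbourhood of $\theta^*$. All functions whose gradients have modulus $O(\omega)$ occur locally as optimal values with sharp solutions if, and only if, $\int_0^1\omega(r)^2\,dr/r<\infty$. The answer is the same with or without (H). ∎

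Comment. For $\frac12<\alpha\le1$ the Dini integral of the function in Example 4.2 diverges. By [6], this function is not the trace of a separately convex function on $R^2$, so it cannot be obtained with a solution that is affine in $\theta$. The gain from the Dini condition to (1.1) comes from letting the solution follow the curve $(\theta,v(\theta))$, which is as rough as the optimal value itself.

We have not decided the endpoint $\alpha=\frac12$ for solutions that are calm but not sharp, and we do not claim that the number $p+1$ is minimal. The objective in (4.1) is not differentiable in $x$, which (H) does not require.
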